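\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GNAVAR}{\textsc{G-NAVAR}}

\begin{document}

\title{Why Are Normalized Gates Identifiable?\\ A Short Proof by Marginal Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why should a conditional mean determine the gates of a gated neural autoregression? Kuskova, Zaytsev, and Coppedge answer this question with a population identifiability theorem for their \GNAVAR{} model. Their proof passes through a logarithmic factorization lemma and a separate single-edge result. We give a direct proof that needs no auxiliary result. A normalized gate has mean one, so integrating over its argument erases it. Erasing all gates identifies the base function, erasing all but one identifies the remaining gate, and the modulator sets follow. The proof yields every conclusion of the theorem and does not use positive gates, connected support, or densities. We also settle an ambiguity in the original support hypothesis, and show that one extra subtraction extends the proof to shared modulators.
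\end{abstract}

\section{Introduction}

A gated autoregression describes the effect of a source as a base function multiplied by gates, one for each variable that modulates the effect. To interpret a fitted gate, one needs to know that no other choice of gates would give the same predictions. The main theorem of Kuskova, Zaytsev, and Coppedge~\cite[Thm.~25]{kzc} provides this guarantee for gated neural additive vector autoregression (\GNAVAR). Under separability, support, and regularity conditions, a normalized minimal representation is unique.

Their proof, the only earlier one known to us, uses normalization last. It matches the modulator sets, divides out the base functions, takes logarithms to determine each gate up to a constant, and then shows that the constants equal one. We use normalization first. A factor with mean one disappears when it is integrated against the law of its own argument, so no unknown constants arise. This operation is marginal integration, a classical tool for additive and multiplicative regression~\cite{linton}.

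This note makes three contributions.

\begin{itemize}
\item We prove the identifiability theorem directly from its hypotheses, several of which we weaken (Theorem~\ref{thm:main}).
\item We show that the support hypothesis must cover the two competing modulator sets jointly. Our formulation includes every case in which the original hypotheses and conclusion hold (Proposition~\ref{prop:counter} and Corollary~\ref{cor:exact}).
\item We extend the proof to shared modulators, without a functional ANOVA decomposition or a faithfulness assumption (Proposition~\ref{prop:shared}).
\end{itemize}

The proof of the theorem does not depend on the last two items.

\section{The G-NAVAR Model}

The setting is that of~\cite{kzc}. Fix a target coordinate of a stationary multivariate time series, and omit its index. Let $x_k\in\R^K$ be the block of $K$ lags of coordinate $k$. Write $p$ for the joint law of the blocks, $p_k$ for the law of $x_k$, and $h$ for the conditional mean of the target given the blocks. Let $J$ be the set of sources. Each $j\in J$ has a fixed set $M_j^{\max}$ of candidate modulators, chosen among the coordinates other than $j$.

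\begin{definition}[Representation]
A representation of $h$ consists of an intercept $\beta$, base functions $f_j$, modulator sets $M_j\subseteq M_j^{\max}$, and gates $g_{jk}$ such that, $p$-almost surely,
\[
 h=\beta+\sum_{j\in J}F_j,\qquad F_j=f_j(x_j)\prod_{k\in M_j}g_{jk}(x_k).
\]
We call $F_j$ the product of edge $j$. For $k\notin M_j$ we set $g_{jk}\equiv1$, the trivial gate.
\end{definition}

Two representations are \emph{observationally equivalent} when they represent the same $h$. Primes mark the second one.

Each block $x_k$ lies almost surely in an open set $U_k\subseteq\R^K$ which, following~\cite{kzc}, we call its support. Put $U_S=\prod_{k\in S}U_k$. Base functions and gates are considered on their supports, and edge $j$ is \emph{active} if $f_j$ is not identically zero on $U_j$.

\section{Normalization and Minimality}

A constant can be moved between the factors of an edge, and a trivial gate can be added to its list. Two conventions from~\cite{kzc} remove these freedoms.

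\begin{definition}[Normalized representation]
A representation is normalized if $\beta=\E[h]$, every $F_j$ has mean zero, and every gate satisfies $\int g_{jk}\,dp_k=1$.
\end{definition}

\begin{definition}[Minimal representation]
A representation is minimal if, whenever $k\in M_j$, the product $F_j$ takes different values at two points of $U_{\{j\}\cup M_j}$ that differ only in $x_k$.
\end{definition}

\section{Identifiability Theory}

\subsection{Separability, support, and regularity}

The first hypothesis is Assumption~8 of~\cite{kzc}.

\begin{assumption}[Edge separability]
\label{ass:sum}
Let $\mathcal V_j$ be the space of mean-zero functions in $L^2(p)$ that depend only on the blocks in $\{j\}\cup M_j^{\max}$. Both $F_j$ and $F'_j$ lie in $\mathcal V_j$. If $V_j\in\mathcal V_j$ and $\sum_jV_j=0$ almost surely, then each $V_j=0$ almost surely.
\end{assumption}

Call an index set $S$ \emph{rich} if $(x_k)_{k\in S}$ falls in every nonempty open subset of $U_S$ with positive probability.

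\begin{assumption}[Support]
\label{ass:support}
For each $j\in J$, the set $\{j\}\cup M_j\cup M'_j$ is rich.
\end{assumption}

Assumption~11 of~\cite{kzc} requires a positive density on a connected open product set for the index sets $\{j\}\cup M_j$ and their subsets. With $M_j$ ranging over the admissible sets $M_j\subseteq M_j^{\max}$, it implies Assumption~\ref{ass:support}. Section~\ref{sec:joint} treats the narrower reading in which it applies only to the two listed sets.

\begin{assumption}[Regularity]
\label{ass:reg}
All base functions and gates are continuous.
\end{assumption}

Assumption~12 of~\cite{kzc} also requires positive gates, and active base functions that vanish on no open set. The theorem needs neither.

\subsection{The main theorem}

\begin{theorem}[Population identifiability]
\label{thm:main}
Suppose two observationally equivalent, normalized, minimal representations satisfy Assumptions~\ref{ass:sum}--\ref{ass:reg}. Then for every $j\in J$:
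\begin{enumerate}
\item $F_j=F'_j$ almost surely;
\item $M_j=M'_j$;
\item $f_j=f'_j$ on $U_j$ and, if the edge is active, $g_{jk}=g'_{jk}$ on $U_k$ for every $k$.
\end{enumerate}
In particular, no freedom of scale is left.
\end{theorem}

\begin{proof}
Both intercepts equal $\E[h]$, so $\sum_j(F_j-F'_j)=0$ almost surely. Assumption~\ref{ass:sum} gives (1).

Fix $j$, drop it from $f$, $g$, and $M$, and put $N=M\cup M'$. The identity
\begin{equation}
\label{eq:edge}
 f(x_j)\prod_{k\in N}g_k(x_k)=f'(x_j)\prod_{k\in N}g'_k(x_k)
\end{equation}
holds on all of $U_{\{j\}\cup N}$: the set where it fails is open and has probability zero, so it is empty by Assumption~\ref{ass:support}.

Gates have mean one, so integrating \eqref{eq:edge} over $x_k\in U_k$ against $p_k$, with the other blocks fixed, erases the $k$th gate from both sides. Erasing all the gates gives $f=f'$. Erasing all but the $k$th then gives $f(x_j)g_k(x_k)=f(x_j)g'_k(x_k)$, so $g_k=g'_k$ if the edge is active. This proves (3).

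If $k\in M$, minimality forces the edge to be active and $g_k$ to be nonconstant. Hence $g'_k=g_k\not\equiv1$, and $k\in M'$. By symmetry, (2) follows.
\end{proof}

\noindent\emph{Practical reading.} The proof computes the factors. Let $q_A=\bigotimes_{k\in A}p_k$, and let $N$ be as above. Then
\[
 f_j=\int F_j\,dq_N,\qquad f_j\,g_{jk}=\int F_j\,dq_{N\setminus\{k\}}.
\]
Thus the base function is the average of the edge product when each modulator is resampled separately. The actual inputs may be dependent. Resampling is legitimate because \eqref{eq:edge} holds at every point of a product set.

\subsection{Why the support condition must be joint}
\label{sec:joint}

The wording of Assumption~11 in~\cite{kzc} could be read as constraining $\{j\}\cup M_j$ and $\{j\}\cup M'_j$ only one at a time. Step~1 of the original proof needs more, since it compares $F_j$ and $F'_j$ pointwise on a common domain. No proof can avoid this.

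\begin{proposition}[Separate support conditions do not suffice]
\label{prop:counter}
Conclusions (2) and (3) can both fail when the support assumption of~\cite{kzc} is imposed on each representation separately, with all its other hypotheses retained.
\end{proposition}

\begin{proof}
Let $u_t,v_t,\varepsilon_t$, $t\in\mathbb Z$, be independent standard Gaussians. Take $K=1$ and the stationary series
\[
 \bigl(u_t,\ v_t,\ u_t+v_t,\ u_{t-1}e^{v_{t-1}-1/2}+\varepsilon_t\bigr),
\]
with the last coordinate as target, $J=\{1\}$, and $M_1^{\max}=\{2,3\}$. Since $x_3=x_1+x_2$,
\[
 h=x_1\cdot e^{x_2-1/2}=\bigl(x_1e^{1/2-x_1}\bigr)\cdot e^{x_3-1}.
\]
This function is square-integrable with mean zero, and separability is automatic for one edge. Both gates are continuous, positive, nonconstant, and of mean one. Both base functions are continuous and vanish only at $0$. Each of $(x_1,x_2)$ and $(x_1,x_3)$ has a positive density on $\R^2$. Yet the modulator sets are $\{2\}$ and $\{3\}$, and the base functions differ.
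\end{proof}

\begin{corollary}[No valid case is lost]
\label{cor:exact}
Keep the hypotheses of Theorem~\ref{thm:main}, but replace Assumption~\ref{ass:support} by richness of each $\{j\}\cup M_j$ and each $\{j\}\cup M'_j$. Then conclusions (1)--(3) hold if and only if Assumption~\ref{ass:support} holds.
\end{corollary}

\begin{proof}
Sufficiency is the theorem. Conversely, (2) gives $\{j\}\cup M_j\cup M'_j=\{j\}\cup M_j$, which is rich.
\end{proof}

So Theorem~\ref{thm:main} implies the original theorem under the broad reading. Under the narrow reading, it proves every instance of that theorem that is true.

\subsection{Shared modulators}

Edge separability fails when two edges share a nonconstant candidate modulator. For this case, \cite[Prop.~21]{kzc} assumes that no source is a modulator, and identifies the modulator sets using a hierarchically orthogonal decomposition and a faithfulness hypothesis. For normalized minimal representations, erasing gates identifies the functions as well as the sets.

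\begin{proposition}[Identifiability with shared modulators]
\label{prop:shared}
Consider two observationally equivalent, normalized, minimal representations with continuous base functions and continuous positive gates. Let $L=\bigcup_j(M_j\cup M'_j)$. If $J\cap L=\varnothing$ and $J\cup L$ is rich, then conclusions (1)--(3) hold.
\end{proposition}

\begin{proof}
By continuity and richness, $\sum_jF_j=\sum_jF'_j$ on all of $U_{J\cup L}$. Fix $j$ and drop it as before. If the edge is inactive in both representations, then $f=f'=0$ and minimality gives $M=M'=\varnothing$. Otherwise assume, by symmetry, that $f\not\equiv0$. Then $f$ is nonconstant, because the gates are positive and $\E[F_j]=0$.

Only edge $j$ involves $x_j$. Evaluating the sums at $x_j=a$ and $x_j=b$ and subtracting therefore gives
\[
 \bigl(f(a)-f(b)\bigr)\prod_{k\in N}g_k=\bigl(f'(a)-f'(b)\bigr)\prod_{k\in N}g'_k .
\]
Erasing all the gates shows that $f-f'$ is a constant $c$. Erasing all but the $k$th, with $f(a)\ne f(b)$, gives $g_k=g'_k$. Now $F_j-F'_j=c\prod_kg_k$ has mean zero, so $c=0$. This proves (1) and (3), and (2) follows from minimality as before.
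\end{proof}

The richness required here follows from the hypotheses of \cite[Prop.~21]{kzc}. These include condition (C.2) of~\cite{chastaing}: for some $\delta>0$ and every split of the inputs into two groups, the joint density is at least $\delta$ times the product of the two marginal densities. Splitting off one block at a time shows that a box $\prod_{k\in S}A_k$ has probability at least $\delta^{|S|-1}\prod_{k\in S}p_k(A_k)$. This is positive for nonempty open $A_k\subseteq U_k$, since each block there has a positive density on $U_k$.

\section{Related Work}

The model and the theorem are due to Kuskova, Zaytsev, and Coppedge~\cite{kzc}. Our proof begins as theirs does, by separating the edges and using continuity to remove the null set. The arguments diverge at~\eqref{eq:edge}.

Recovering a component by integrating out the other arguments is an established idea. Linton and Nielsen~\cite{linton} used it to estimate both additive and multiplicative regressions, and related methods were given by Newey~\cite{newey} and, for time series, by Tj{\o}stheim and Auestad~\cite{tjostheim}. Friedman~\cite{friedman} observed that partial dependence recovers a multiplicative factor up to a constant. Liu and Hiabu~\cite[Thm.~5.1]{liu} use this property to reconstruct fitted separable products. Removing additive terms by differencing is also standard. Our contribution is to apply these devices to \GNAVAR, where the mean-one convention makes recovery exact and lets representations with different modulator sets be compared directly.

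A later paper by the same authors as~\cite{kzc} studies the identifiability of interaction order~\cite{order}. Its Lemma~2.4 shows that correlated Gaussian inputs violate condition (C.2). The richness condition of Proposition~\ref{prop:shared}, by contrast, holds for every nondegenerate Gaussian law.

\section{Discussion: What the Proof Omits}

The original argument must match the modulator sets before it compares any factors. Its single-edge result \cite[Prop.~24]{kzc} then sets aside the case $M=\varnothing$, forms a ratio $C$ of base values, and distributes $C^{1/|M|}$ over the gates. Its factorization lemma \cite[Lemma~23]{kzc} takes logarithms and separates variables, producing one constant for each gate. Normalization removes those constants, and a last cancellation recovers the base function.

In our proof, one operation replaces both the single-edge result and the factorization lemma. It uses only the identity $\int cg\,dp_k=c$ for a constant $c$ and a mean-one function $g$. Since no logarithm or root is taken, the gates in Theorem~\ref{thm:main} may vanish or change sign. As in~\cite{kzc}, the results concern the population, and we do not treat sources that also act as modulators.

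\section{Conclusion}

Mean-one gates can be integrated away one at a time. On a product support, this recovers the base function and each gate from the edge product, and minimality then determines the modulator set. Together with edge separability, that is the whole proof of the \GNAVAR{} identifiability theorem.

\end{document}
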